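# An Acyclicity Criterion for Pair-Copula Constructions and Minimum Information Specifications

Claude

*Autonomous unpublished manuscript*

Vines and Bayesian networks assemble a joint distribution from conditional copulas and conditional distributions that are assessed separately. This article determines exactly which collections of assessments can be used in this way. We work with continuous, strictly positive densities on the unit cube, and assessments may vary with the conditioning values. The collection is arbitrary and may leave most dependencies unassessed. We define a notion of acyclicity, testable in polynomial time, and prove it equivalent to each of four properties: the product formula always yields a distribution with the assessed terms; the assessments can always be met without adding information; the local informations never sum to more than the joint information; and the collection extends to a free parameterization of all such densities. For collections of copulas, acyclicity is also necessary and sufficient for the Bedford–Cooke minimum information theorem with constant conditional rank correlations, and for the inequality $\det R\le\prod(1-\rho_{ij|D}^2)$ for correlation matrices. When acyclicity fails, Gaussian copulas violate both by an unbounded amount.

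**KEY WORDS:** Bayesian network; copula; expert judgment; information; vine

## 1. INTRODUCTION

A risk analyst who needs a joint distribution usually has to build it from pieces. One expert describes a failure time given the load, and another describes the dependence between two loads given the weather. The analyst needs to know whether the pieces fit together, preferably before any numbers are elicited.

Several structures guarantee that they do. The best known is the regular vine of Joe⁽¹⁾ and Bedford and Cooke.⁽²,³⁾ Any conditional copulas may be placed on its edges, and the joint density is their product. Moreover, if each copula has minimum information for a constant conditional rank correlation, then the joint distribution has minimum information too.⁽³⁾ Bedford, Daneshkhah, and Wilson⁽⁴⁾ base an approximation method on these facts, and allow the copulas to vary with the conditioning values. Related structures include Cantor trees,⁽³⁾ pair-copula Bayesian networks,⁽⁵,⁶⁾ and cherry trees.⁽⁷⁾ Each prescribes in advance the pattern of questions that may be asked.

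The objective of this article is to find the exact condition behind these results. We allow any set of conditional distributions and conditional bivariate copulas, with any conditioning sets. Theorem 1 shows that one combinatorial property, acyclicity, decides whether the set always defines a product-form distribution. It assumes continuous, strictly positive densities and allows nonconstant conditional dependence, as in Ref. 4. Theorem 2 shows that, for sets of copulas, the same property decides whether the minimum information theorem holds for constant rank correlations. The main work is in proving necessity, which rests on a structure theorem for minimal cyclic sets (Lemma 2).

The closest precedent is Vorob'ev's⁽⁸⁾ characterization of the systems of consistent *marginal* distributions that always extend to a joint distribution. Bergsma and Rudas⁽⁹⁾ prove a related result for marginal log-linear parameters. A conditional copula does not fix a marginal distribution, so these results do not apply here. Sums of conditional informations are the subject of Studený's theory of imsets.⁽¹⁰,¹¹⁾ For determinants, Kurowicka and Cooke⁽¹²⁾ give the product formula on a vine, Johnson and Barrett⁽¹³⁾ give inequalities indexed by trees, and Hall and Johnson⁽¹⁴⁾ study bounded ratios of principal minors. To our knowledge, the criterion below has not appeared in these settings.

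## 2. CONSTRUCTIONS FROM CONDITIONAL ASSESSMENTS

Let $V=\{1,\dots,n\}$, and let $\mathcal P$ be the set of continuous, strictly positive probability densities on $[0,1]^n$. For $A\subseteq V$ we write $f_A$ for the marginal density, with $f_\emptyset=1$. Conditional distribution functions are written $F_{i|D}$. Relative information is $I(f|g)=\int f\ln(f/g)$, and $I(f)=I(f|1)$.

**DEFINITION 1. (Assessment, design, specification)** An *assessment* $t$ is a symbol $(i|D)$ or $(ij|D)$. Its *head*, $\{i\}$ or the two-element set $\{i,j\}$, is disjoint from its *conditioning set* $D=D_t$. Their union is its *scope* $B_t\subseteq V$. A *design* is a set $\mathcal S$ of assessments. A *specification* $q$ on $\mathcal S$ assigns

1. to each $t=(i|D)$ a family of densities $q_t(x_i;x_D)$;
2. to each $t=(ij|D)$ a family of copula densities $q_t(u,v;x_D)$.

Each $q_t$ is strictly positive and jointly continuous in all its arguments.

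A density $f\in\mathcal P$ has a *local factor* at each assessment:

$$
\phi^f_{(i|D)}=\frac{f_{D\cup i}}{f_D},\qquad
\phi^f_{(ij|D)}=\frac{f_{D\cup i\cup j}\,f_D}{f_{D\cup i}\,f_{D\cup j}}. \tag{1}
$$

We say that $f$ *realizes* $q$ if, for every $t\in\mathcal S$, according to its type,

$$
\phi_t^f=q_t(x_i;x_D)\quad\text{or}\quad
\phi_t^f=q_t\big(F_{i|D}(x_i|x_D),F_{j|D}(x_j|x_D);x_D\big). \tag{2}
$$

Every $f\in\mathcal P$ realizes exactly one specification on $\mathcal S$. Its *local information* at $t$ is

$$
I_t(f)=\int f\ln\phi_t^f=E\,I\big(q_t(\cdot\,;X_D)\big)\ge0. \tag{3}
$$

For $t=(ij|D)$, this is the conditional mutual information of $X_i$ and $X_j$ given $X_D$.

**DEFINITION 2. (Construction, complete design)** A *construction* for $q$ is a realization $f\in\mathcal P$ that satisfies $f=\prod_{t\in\mathcal S}\phi_t^f$. A design is *complete* if every specification on it has exactly one realization in $\mathcal P$.

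For a regular vine, the product in Definition 2 is the usual vine density. For a Bayesian network, it is the product of the conditional densities.

Let $\mathcal U$ be a design. A *walk in $\mathcal U$ avoiding $D$* consists of variables $k_0,\dots,k_r\notin D$, with $r\geq 0$, and members $s_1,\dots,s_r\in\mathcal U$ such that the scope of $s_l$ contains $k_{l-1}$ and $k_l$.

**DEFINITION 3. (Detour, bridge, acyclic design)** Let $t\in\mathcal U$.

1. A *detour* in $\mathcal U$ for $t=(ij|D)$ is a walk from $i$ to $j$ in $\mathcal U\setminus\{t\}$ avoiding $D$.
2. A *detour* in $\mathcal U$ for $t=(i|D)$ is another member of $\mathcal U$ whose scope contains $i$.

A member with no detour is a *bridge* of $\mathcal U$. A design is *acyclic* if each of its nonempty subsets has a bridge, and *cyclic* otherwise.

A bridge remains a bridge when other members are deleted. Hence $\mathcal S$ is acyclic exactly when deleting bridges one at a time, in any order, empties it. This takes at most $|\mathcal S|^2$ graph searches, and resembles the reduction test for acyclic database schemes.⁽¹⁵⁾ Reversing the deletions numbers the members so that each is a bridge of the set formed by itself and its predecessors.

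**THEOREM 1.** *For any design $\mathcal S$, the following are equivalent.*

*(a) $\mathcal S$ is acyclic.*

*(b) Every specification on $\mathcal S$ has a construction.*

*(c) Every specification on $\mathcal S$ has a realization $f\in\mathcal P$ with $I(f)\le\sum_{t\in\mathcal S}I_t(f)$.*

*(d) Every $f\in\mathcal P$ satisfies*

$$
I(f)\ge\sum_{t\in\mathcal S}I_t(f). \tag{4}
$$

*(e) $\mathcal S$ is contained in a complete design.*

The proof occupies Sections 3–5.

### 2.1. Examples

A design of unconditional copulas is acyclic exactly when its pairs form a forest. A design of conditional distributions is acyclic exactly when its heads are distinct and the arrows from conditioning variables to heads form no directed cycle. Regular vines and pair-copula Bayesian networks satisfy (b), so they are acyclic.

There are other possibilities. In the following list, each member is a bridge when it is added:

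$$
(14),\ (15),\ (25),\ (35),\ (23|5),\ (45|1),\ (24|5),\ (34|25),\ (13|45),\ (12|345).
$$

This is not a regular vine, because $(24|5)$ would require the edge $45$ in the first tree. It is not a pair-copula Bayesian network either. A childless node of such a network occurs in no conditioning set, whereas here every variable occurs in one.

Now suppose that $X_1$ is a failure time and $X_2,X_3,X_4$ are stresses. Three experts assess

$$
(12|3),\qquad(13|4),\qquad(14|2). \tag{5}
$$

The assessed pairs form a tree, and any two of the assessments form an acyclic design. However, each head lies in the scope of another assessment, so the three together are cyclic.

## 3. BUILDING DISTRIBUTIONS ON ACYCLIC DESIGNS

On an acyclic design we start from the uniform density and insert the assessments in order. When a copula is inserted, its two variables are conditionally independent under the current density. The familiar step of the pair-copula construction⁽¹⁾ therefore applies, and it disturbs no earlier assessment.

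**LEMMA 1.** *Let $\mathcal S$ be acyclic. Every specification $q$ has exactly one construction $f^q$, and $f^q$ depends continuously on $q$ in the sup norm. Inequality (4) holds for all $f\in\mathcal P$, with equality exactly when $f$ is the construction for its own specification. If $\mathcal S$ consists of copula assessments, then $f^q$ has uniform marginals.*

*Proof.* See Appendix A. □

Thus (a) implies (b) and (d). Taking the expected logarithm of the product formula shows that (b) implies (c).

Lemma 1 also extends the minimum information method to all acyclic designs. Suppose that each assessment is constrained by expected values that do not depend on the conditioning values. Suppose that each of these local problems has a least informative solution $q_t$ that is continuous and positive. Any $f\in\mathcal P$ that meets all the constraints then satisfies

$$
I(f)\ge\sum_t I_t(f)\ge\sum_t I(q_t)=I(f^q). \tag{6}
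$$

## 4. CIRCUITS

A *circuit* is a cyclic design all of whose proper subsets are acyclic. Every cyclic design contains one. A circuit has no bridge, so it has at least two members. Throughout this section, $\mathcal K$ is a circuit with $m$ members.

Deleting an edge from a cycle in a graph leaves a path whose successive edges meet in distinct vertices. The key step is that circuits have a similar property, however their scopes overlap.

**LEMMA 2.** *For each $t\in\mathcal K$ there is a tree with node set $\mathcal K\setminus\{t\}$ whose edges are labeled by distinct variables outside $B_t$, each label belonging to the scopes of both ends of its edge.*

*Proof.* See Appendix A. □

This lets us represent a circuit by $m$ linear forms with a single linear relation among them.

**LEMMA 3.** *There are vectors $\nu_t\in\mathbb Z^n$, $t\in\mathcal K$, such that*

*(i) $\nu_t$ vanishes outside $B_t$ and is nonzero at each head variable of $t$;*

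*(ii) $\sum_t\nu_t=0$;*

*(iii) for each $t$, a real combination $\sum_{s\ne t}\sigma_s\nu_s$ vanishes outside $B_t$ if and only if all the $\sigma_s$ are equal.*

*Proof.* See Appendix A. □

### 4.1. A Family of Test Densities

Put $\theta_t(x)=2\pi\,\nu_t\cdot x$. For numbers $\epsilon_t\in(-1,1)$, define

$$
p(x)=\frac1Z\prod_{t\in\mathcal K}\big(1+\epsilon_t\cos\theta_t(x)\big), \tag{7}
$$

where $Z$ is the normalizing constant. This is a continuous relative of the parity constructions used for marginal problems,⁽¹⁶⁾ and $Z-1$ plays the role of a loop correction in the sense of Chertkov and Chernyak.⁽¹⁷⁾

Fix $t$, and expand the product over $s\ne t$ into the exponentials $\exp(\mathrm i\sum_s\sigma_s\theta_s)$, with $\sigma_s\in\{-1,0,1\}$. By (iii), only the three constant choices of $\sigma$ survive integration over the variables outside $B_t$. Using (ii), we obtain

$$
p_{B_t}=\frac{(1+\epsilon_t\cos\theta_t)(1+\eta_t\cos\theta_t)}{Z},
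\qquad \eta_t=2\prod_{s\ne t}\frac{\epsilon_s}{2}. \tag{8}
$$

By (i), integrating over one head variable averages $\theta_t$ over whole periods. Hence

$$
Z=1+2\prod_{s\in\mathcal K}\frac{\epsilon_s}{2},\qquad
p_{B_t\setminus k}=1\ \text{ for each head variable $k$ of $t$}. \tag{9}
$$

In particular, $\phi_t^p=p_{B_t}$.

Take every $\epsilon_t=1/2$. Each factor in Equation (7) is itself a probability density, so

$$
\sum_{t\in\mathcal K}I_t(p)-I(p)=\ln Z+\sum_{t\in\mathcal K}I\big(p_{B_t}\,\big|\,1+\epsilon_t\cos\theta_t\big)\ge\ln Z>0.
$$

Local informations are nonnegative, so (4) fails for every design containing $\mathcal K$. Thus (d) implies (a).

### 4.2. Specifications That Require Extra Information

Changing the sign of one $\epsilon_t$ makes $Z<1$, and the assessments then pull against each other. A realization can relieve this conflict by distorting the conditional distribution functions in Equation (2), which the copulas leave free. We show that, for weak dependence, the distortion costs at least as much information as it saves.

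**LEMMA 4.** *If $\mathcal S$ is cyclic, there are a specification $q$ and a number $\delta>0$ such that every realization $f\in\mathcal P$ of $q$ satisfies $I(f)\ge\sum_{t\in\mathcal S}I_t(f)+\delta$.*

*Proof.* See Appendix A. □

Thus (c) implies (a), and conditions (a)–(d) are equivalent.

### 4.3. Conditional Independence

The test densities also identify the conditional independences that a design imposes, as $d$-separation does for Bayesian networks.⁽¹⁸⁾

**COROLLARY 1.** *Let $\mathcal S$ be acyclic and let $t=(ij|D)\notin\mathcal S$. Then $X_i$ and $X_j$ are conditionally independent given $X_D$ in every construction on $\mathcal S$ if and only if $\mathcal S\cup\{t\}$ is acyclic.*

*Proof.* Suppose that $\mathcal S\cup\{t\}$ is acyclic, and extend a specification $q$ on $\mathcal S$ by $q_t=1$. The resulting construction has $\phi_t=1$. It is therefore a construction on $\mathcal S$, and equals $f^q$ by uniqueness.

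Otherwise $\mathcal S\cup\{t\}$ contains a circuit $\mathcal K$ with $t\in\mathcal K$. In Equation (7), take $\epsilon_t=0$ and all other $\epsilon_s=1/2$. By Equations (8) and (9), $p$ is a construction on $\mathcal K\setminus\{t\}$ and $\phi^p_t\ne1$. Extend its specification by $q_s=1$ on the rest of $\mathcal S$. The resulting construction on $\mathcal S$ is also one on $\mathcal K\setminus\{t\}$, so it equals $p$. □

## 5. COMPLETE DESIGNS AND MINIMALLY INFORMATIVE DISTRIBUTIONS

Say that $t$ *covers* a set $A$ if $A$ contains the head of $t$ and is contained in $B_t$. Call a design *exact* if each nonempty subset of $V$ is covered by exactly one member.

As in the theory of imsets,⁽¹⁰⁾ we use Möbius inversion to write $I(f_B)=\sum_{\emptyset\ne A\subseteq B}\mu(A)$ for all $B\subseteq V$. By Equation (1), $I_t(f)$ is the sum of $\mu(A)$ over the sets covered by $t$. Every exact design $\mathcal T$ therefore satisfies

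$$
I(f)=\sum_{t\in\mathcal T}I_t(f). \tag{10}
$$

This calculation is valid for any density with $I(f)<\infty$.

**LEMMA 5.** *Every acyclic design is contained in an exact design. Every complete design is exact.*

*Proof.* See Appendix A. □

By Equation (10), an exact design satisfies (d), so it is acyclic. It is then complete, by the existence and equality statements of Lemma 1. Lemma 5 now gives the equivalence of (a) and (e), and this finishes the proof of Theorem 1.

An acyclic set of expert assessments can therefore always be extended to a design that represents every density in $\mathcal P$. By Lemma 1, uniform approximation of the local terms on that design gives uniform approximation of the density. This is the local-to-global step used for vines in Ref. 4.

### 5.1. Rank Correlations and Determinants

The test densities of Section 4 have nonconstant conditional dependence. We now show that acyclicity is necessary for the minimum information theorem even when every assessment is a single constant rank correlation.

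For $-1<r<1$, let $\kappa(r)$ be the least information of a bivariate copula with Spearman correlation $r$. The minimum is attained by a continuous positive density of the form $d_1(u)d_2(v)e^{\beta uv}$.⁽¹⁹⁾ For a positive definite correlation matrix $R$ and $t=(ij|D)$, let $\rho_t$ be the partial correlation of $i$ and $j$ given $D$. In the next theorem, copula densities are not required to lie in $\mathcal P$.

**THEOREM 2.** *For a design $\mathcal S$ of copula assessments, the following are equivalent.*

*(a) $\mathcal S$ is acyclic.*

*(f) For all numbers $r_t\in(-1,1)$, the least information of a copula density with constant conditional rank correlations $r_t$, $t\in\mathcal S$, is $\sum_t\kappa(r_t)$.*

*(g) Every positive definite correlation matrix satisfies $\det R\le\prod_{t\in\mathcal S}(1-\rho_t^2)$.*

*If $\mathcal S$ is cyclic, there is a sequence of Gaussian copula densities $f$, with correlation matrices $R$ and conditional rank correlations $r_t$, along which*

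$$
\sum_t\kappa(r_t)-I(f)\to\infty\qquad\text{and}\qquad\frac{\det R}{\prod_t(1-\rho_t^2)}\to\infty .
$$

*Proof.* See Appendix A. □

### 5.2. Example

For the three experts in (5), Lemma 3 holds with the vectors

$$
(1,1,-1,0),\qquad(1,0,1,-1),\qquad(-2,-1,0,1).
$$

With uniform conditional marginals, the product of the copulas $1+\epsilon_t\cos\theta_t$ has total mass $1+\epsilon_1\epsilon_2\epsilon_3/4$.

Now take the normal distribution with precision matrix $\mathrm{Id}+\lambda\sum_t\nu_t\nu_t^{\mathsf T}$, with $\lambda$ large. By the proof of Theorem 2, each expert's rank correlation requires information at least $\frac12\ln\lambda-O(1)$. Yet the joint copula has information at most $\ln\lambda+O(1)$. Adding the three local informations counts part of the dependence twice.

### 5.3. Discussion

Three limits of the results should be noted.

First, we have not characterized the designs on which some realization always exists, with no condition on its form or its information.

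Second, condition (b) refers to all specifications, and a cyclic design can have constructions for all *constant* ones. For $\{(12|34),(34|12)\}$, the density $q_1(x_1,x_2)q_2(x_3,x_4)$ is such a construction. Theorem 2 shows that it can fail to be minimally informative, even when both of its factors are.

Third, acyclicity does not guarantee cheap evaluation. The functions $F_{i|D}$ may require numerical integration, as they already do in pair-copula Bayesian networks.⁽²⁰⁾

## 6. CONCLUSION

For continuous positive densities with nonconstant conditional dependence, the acyclic designs are exactly those on which the product construction always works. Among designs of copulas, they are also exactly those on which locally minimal information for constant rank correlations always adds up to the global minimum. Forests, Bayesian networks, and regular vines are special cases. An analyst can therefore let experts choose the conditioning variables that they find natural, and can test the resulting questions before eliciting any values.

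## APPENDIX A

### Proof of Lemma 1

We use induction on $|\mathcal S|$. For the empty design the construction is $f=1$, and $I(f)\ge0$ with equality only at $f=1$. Otherwise let $t$ be a bridge, put $\mathcal S'=\mathcal S\setminus\{t\}$, and let $q'$ be the restriction of $q$ to $\mathcal S'$.

If $t=(ij|D)$, let $V_1$ consist of $D$ and the variables reachable from $i$ by walks in $\mathcal S'$ avoiding $D$. Put $V_2=D\cup(V\setminus V_1)$, so that $V_1\cap V_2=D$ and $j\in V_2$. Define $Mf=f_{V_1}f_{V_2}/f_D$.

If $t=(i|D)$, put $V_1=V_2=V\setminus i$ and define $Mf=f_{V_1}$.

In both cases, every scope of $\mathcal S'$ lies in $V_1$ or $V_2$. The density $Mf\in\mathcal P$ has the same marginals as $f$ on these two sets, and $M(Mf)=Mf$.

For $g\in\mathcal P$ with $Mg=g$, let $Tg$ be $g$ multiplied by the right-hand side of Equation (2), computed from $g$. Then $Tg$ has the same marginals as $g$ on $V_1$ and $V_2$. This is clear for $t=(i|D)$. For $t=(ij|D)$, integrating out $V_2\setminus D$ gives

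$$
g_{V_1}\int_0^1q_t\big(G_{i|D}(x_i|x_D),v;x_D\big)\,dv=g_{V_1},
$$

and the argument for $V_2$ is symmetric. It follows that $Tg\in\mathcal P$, that $Tg$ realizes $q_t$ with $\phi_t^{Tg}=Tg/g$, and that $Tg$ has the same local factors as $g$ on $\mathcal S'$.

The density $f^{q'}$ is a function of $x_{V_1}$ times a function of $x_{V_2}$, so $Mf^{q'}=f^{q'}$. Hence $f^q=Tf^{q'}$ is a construction for $q$. The operations involved are continuous in the sup norm on positive continuous functions. A copula step preserves every univariate marginal.

Now let $f$ be any realization of $q$. Then $Mf$ realizes $q'$ and $TMf=\phi_t^f\,Mf$. Also $\int f\ln Mf=I(Mf)$, because $f$ and $Mf$ agree on $V_1$ and $V_2$. Therefore

$$
I(f)-\sum_{s\in\mathcal S}I_s(f)=\Big[I(Mf)-\sum_{s\in\mathcal S'}I_s(Mf)\Big]+I(f\,|\,TMf).
$$

Both terms on the right are nonnegative. If both vanish, then $Mf=f^{q'}$ and $f=TMf=f^q$. Every construction gives equality in (4), so $f^q$ is the only one. □

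### Proof of Lemma 2

We may assume that all heads are pairs. To see this, introduce a variable $0$, replace $(i|D)$ by $(i0|D)$, and replace $(ij|D)$ by $(ij|D\cup0)$. This does not change which members of any subset are bridges. The new variable lies in $B_t$, so it cannot be a label.

Since $\mathcal K\setminus\{t\}$ is acyclic, we can give its members distinct numbers $a(s)\in\{1,\dots,m-1\}$ so that each is a bridge of the set formed by itself and its predecessors.

For $\mathcal U\subseteq\mathcal K\setminus\{t\}$, write $\mathcal U^+=\mathcal U\cup\{t\}$. Call $\mathcal U$ *admissible* if it carries a labeled tree of the required kind and $t$ has a detour in $\mathcal U^+$. A shortest detour repeats no variable and no member, so the members of a shortest detour for $t$ form an admissible set.

Define the *weight* of $\mathcal U$ as the sum of $2^{a(s)}$ over those $s\in\mathcal U$ that have a detour in $\mathcal U^+$. Take an admissible $\mathcal U$ of greatest weight. If $\mathcal U^+$ has no bridge, then $\mathcal U^+=\mathcal K$ and we are done. We suppose that it has a bridge, necessarily in $\mathcal U$, and construct an admissible set of greater weight.

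*Choice of a bridge.* For each bridge $s$ of $\mathcal U^+$, let $O_s$ be the set of variables reachable from $B_t\setminus D_s$ by walks in $\mathcal U^+\setminus\{s\}$ avoiding $D_s$. This set may be empty. Any two of its variables are joined by such a walk, since the walk may use $t$.

Choose $s$ with $|O_s|$ greatest and, subject to that, with $a(s)$ greatest. Write $O=O_s$ and $D=D_s$. Let $\mathcal Y$ consist of the members of $\mathcal U\setminus\{s\}$ whose scopes are not contained in $O\cup D$. By the definition of $O$, these scopes do not meet $O$. All other scopes in $\mathcal U^+\setminus\{s\}$ lie in $O\cup D$. Hence:

(∗) A variable that belongs to a scope in $\mathcal Y$ and to a scope in $\mathcal U^+\setminus\mathcal Y$ lies in $B_s$.

*Every member of $\mathcal Y$ precedes $s$.* Otherwise the last member $y$ of $\mathcal Y\cup\{s\}$ lies in $\mathcal Y$, and it is a bridge of that set. Suppose that $y$ had a detour in $\mathcal U^+$. By (∗), each maximal run of steps outside $\mathcal Y$ could be replaced by one step through $s$. This would give a detour in $\mathcal Y\cup\{s\}$, which is impossible. So $y$ is a bridge of $\mathcal U^+$.

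Since $B_y$ misses $O$, the walks that define $O$ avoid $D_y$ and do not use $y$. Thus $O\subseteq O_y$. As $a(y)>a(s)$, this contradicts the choice of $s$.

*Deleting $\mathcal Y$.* Put $\mathcal U_1=\mathcal U\setminus\mathcal Y$. Any member of $\mathcal U_1^+\setminus\{s\}$ that had a detour in $\mathcal U^+$ has one in $\mathcal U_1^+$. Indeed, by (∗), each maximal run of steps in $\mathcal Y$ can be replaced by one step through $s$.

In the labeled tree, merge the nodes of $\mathcal Y$ into $s$. By (∗), each edge that does not become a loop still has its label in the scopes of both ends. A spanning tree of the resulting connected graph shows that $\mathcal U_1$ is admissible. All its labels lie in $O\cup D$, since each edge has an end other than $s$.

*Adding a detour for $s$.* Let $k_0,\dots,k_r$ and $s_1,\dots,s_r$ form a shortest detour for $s$ in $\mathcal K$, and put $s_0=s_{r+1}=s$. For each $l\in\{1,\dots,r\}$ such that $k_0,\dots,k_{l-1}$ all lie outside $O$, add $s_l$ to the tree, joined to $s_{l-1}$ with label $k_{l-1}$. If the detour meets $O$, do the same from its other end.

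The new labels are distinct and lie outside $O\cup D$. They are therefore unused and outside $B_t$. The added members are distinct and different from $s$. Each contains a new label in its scope, so none belongs to $\mathcal U_1^+$. The enlarged set $\mathcal U_2$ is thus admissible.

In $\mathcal U_2^+$ the member $s$ has a detour. Either the whole of the chosen detour was added, or its first and last variables in $O$ can be joined by a walk in $\mathcal U_1^+\setminus\{s\}$ avoiding $D$.

In passing from $\mathcal U$ to $\mathcal U_2$, the weight has gained $2^{a(s)}$ and has lost at most $\sum_{y\in\mathcal Y}2^{a(y)}<2^{a(s)}$. This contradicts the choice of $\mathcal U$. □

### Proof of Lemma 3

Consider the rational vector space of families $(\nu_t)$ in which each $\nu_t$ vanishes outside $B_t$ and (ii) holds.

Since $\mathcal K$ has no bridge, each head variable $k$ of $t$ lies in the scope of some $s\ne t$. Taking $\nu_t=-\nu_s$ to be the $k$th unit vector, and all other vectors zero, shows that the coordinate $\nu_{tk}$ is not identically zero on this space.

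For fixed $t$, the restrictions to $V\setminus B_t$ of the $m-1$ vectors $\nu_s$, $s\ne t$, sum to zero. So (iii) says that these restrictions have rank $m-2$. To find one family with this rank, take the tree of Lemma 2. For an edge with ends $s,s'$ and label $k$, set $\nu_{sk}=1$ and $\nu_{s'k}=-1$, and set all other entries to zero. The labels are distinct, so this is the incidence matrix of a tree on $m-1$ nodes, which has rank $m-2$.

Each of the finitely many requirements therefore holds off the zero set of a nonzero polynomial on the space. Choose a rational point outside these zero sets and clear denominators. □

### Proof of Lemma 4

Take a circuit $\mathcal K\subseteq\mathcal S$ with $m$ members. Let $N=\max|\nu_{tk}|$ and $\epsilon=(24\pi^2mN^2)^{-1}$. Put $\epsilon_t=-\epsilon$ for one member of $\mathcal K$ and $\epsilon_t=\epsilon$ for the others, so that $Z<1$.

For $t\in\mathcal K$, specify $q_t=1+\epsilon_t\cos\theta_t$, with $(u,v)$ in place of $(x_i,x_j)$ when $t=(ij|D)$. These are valid densities and copula densities by Lemma 3(i). For all other $t$, specify $q_t=1$, so that $I_t=0$ in any realization.

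If $f$ realizes $q$, Equation (7) gives

$$
I(f)=I(f|p)-\ln Z+\sum_{t\in\mathcal K}E_fL_t(\theta_t(X)),\qquad L_t(\theta)=\ln(1+\epsilon_t\cos\theta). \tag{A.1}
$$

For $t=(i|D)$, the summand equals $I_t(f)$.

For $t=(ij|D)$, condition on $X_D=x_D$. For $k=i,j$, put $U_k=F_{k|D}(X_k|x_D)$ and write $X_k=U_k+b_k(U_k)$. Then

$$
|b_k|\le\alpha_k:=\sup_x|F_{k|D}(x|x_D)-x|.
$$

Let $\Theta$ be $\theta_t$ evaluated with $(U_i,U_j)$ in place of $(X_i,X_j)$. Then $\theta_t(X)=\Theta+\Delta$, where

$$
\Delta=2\pi\big(\nu_{ti}b_i(U_i)+\nu_{tj}b_j(U_j)\big),\qquad
\Delta^2\le8\pi^2N^2(\alpha_i^2+\alpha_j^2).
$$

The pair $(U_i,U_j)$ has density $1+\epsilon_t\cos\Theta$, so

$$
E\big[L_t'(\Theta)\,b_i(U_i)\,\big|\,x_D\big]=-\epsilon_t\iint b_i(u)\sin\Theta\,dv\,du=0.
$$

The same holds with $j$ in place of $i$. Since $\epsilon\le1/2$, we have $|L_t''|\le6\epsilon$. Taylor's theorem, followed by averaging over $x_D$, gives

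$$
E_fL_t(\theta_t(X))\ge I_t(f)-24\pi^2N^2\epsilon\,E(\alpha_i^2+\alpha_j^2).
$$

By Equation (9), $p_{D\cup i}=1$. Pinsker's inequality, and the fact that marginalization does not increase relative information, give

$$
2E\alpha_i^2\le I(f_{D\cup i})-I(f_D)\le I(f_{D\cup i}\,|\,p_{D\cup i})\le I(f|p).
$$

The same bound holds for $j$. Each summand in Equation (A.1) is therefore at least $I_t(f)-I(f|p)/m$. The lemma follows with $\delta=-\ln Z$. □

### Proof of Lemma 5

*Acyclic designs extend to exact designs.* We use increasing sequences of chordal graphs, a device familiar from matrix completion.⁽²¹⁾ A clique here means any set of pairwise adjacent vertices. We need three standard facts.

1. A chordal graph with at least one vertex has a vertex whose neighbors form a clique.⁽²²⁾
2. Gluing two chordal graphs along a clique gives a chordal graph.⁽²²⁾
3. If $G'$ is a proper chordal spanning subgraph of a chordal graph $G$, then some edge of $G$ outside $G'$ can be deleted from $G$ leaving a chordal graph (Ref. 23, lemma 2).

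Consider a sequence of chordal graphs that starts with no vertices and uses two kinds of step. One adds a vertex $i$ joined to a clique $D$, and records $(i|D)$. The other adds an edge $ij$ and records $(ij|D)$, where $D$ is the set of common neighbors of $i$ and $j$. This $D$ is a clique, since otherwise the earlier graph would have a chordless four-cycle.

The sets that become cliques at a step are exactly those covered by the recorded assessment. So a sequence that ends at the complete graph on $V$ records an exact design.

It remains to prove the following claim. If $\mathcal S$ is acyclic and its scopes are cliques of a chordal graph $G$, then some sequence ending at $G$ records every member of $\mathcal S$. We use induction on the number of vertices plus edges of $G$. If $\mathcal S$ is empty, apply fact 1 repeatedly. Otherwise take a bridge $t$, and define $G^-$ as follows.

- For $t=(i|D)$, delete the vertex $i$ from $G$.
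- For $t=(ij|D)$, delete all edges between $V_1\setminus D$ and $V_2\setminus D$, with $V_1,V_2$ as in the proof of Lemma 1.

Let $G'$ be $G^-$ with $B_t$ restored as a clique. Both graphs are chordal by fact 2. In the second case, $G'$ is obtained by gluing the two sides to $B_t$ along $D\cup i$ and $D\cup j$. The step from $G^-$ to $G'$ records $t$, and the scopes of $\mathcal S\setminus\{t\}$ are cliques of $G^-$.

If $G'=G$, apply the induction hypothesis to $G^-$ and $\mathcal S\setminus\{t\}$. If not, delete an edge of $G$ by fact 3, and apply the hypothesis to the smaller graph and $\mathcal S$.

*Complete designs are exact.* Let $\mathcal S$ be complete, let $A\ne\emptyset$, and put $w=\frac12\prod_{k\in A}(1-2x_k)$.

Suppose that no member covers $A$. Then the marginal of $1+w$ on each scope is constant in at least one head variable, so all its local factors equal 1. Both $1$ and $1+w$ realize the specification $q=1$, which contradicts uniqueness.

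Suppose that distinct members $s$ and $t$ both cover $A$. Specify $q_t^\pm=1\pm w$, with $(u,v)$ in place of $(x_i,x_j)$ if $t=(ij|D)$, and specify 1 elsewhere. Let $f^+\ne f^-$ be the unique realizations.

For $k\notin A$, replacing $x_k$ by $1-|2x_k-1|$ in $f^\pm$ gives another realization of $q^\pm$. This is because the map preserves Lebesgue measure, $k$ is not in the head of $t$, and no specified term depends on $x_k$. By uniqueness, $f^\pm$ is unchanged. Iterates of the map send every dyadic rational to 0, so by continuity $f^\pm$ does not depend on $x_k$. In particular, $f^\pm=f^\pm_{B_s}$.

For $k\in A$, replacing $x_k$ by $1-x_k$ in $f^+$ gives a realization of $q^-$, which must be $f^-$. Hence $f^+$ and $f^-$ have the same marginal on $B_s\setminus k$ for each head variable $k$ of $s$. Both densities have $\phi_s=1$, so by Equation (1) these marginals determine the marginal on $B_s$. Thus $f^+=f^-$, a contradiction. □

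### Proof of Theorem 2

Suppose that $\mathcal S$ is acyclic. By Lemma 5 and Equation (10), inequality (4) holds for every density of finite information. A density with conditional rank correlation $r_t$ has $I_t\ge\kappa(r_t)$. The construction from the minimum information copulas attains all these bounds, as in Equation (6). This proves (f). For a Gaussian copula, $I=-\frac12\ln\det R$ and $I_t=-\frac12\ln(1-\rho_t^2)$, so (4) gives (g).

Suppose that $\mathcal S$ contains a circuit $\mathcal K$ with $m$ members. We test the inequalities near a singular matrix, a method used for principal minors by Hall and Johnson.⁽¹⁴⁾ With the vectors of Lemma 3, take the normal distribution with precision matrix

$$
\Omega=\mathrm{Id}+\lambda\sum_{t\in\mathcal K}\nu_t\nu_t^{\mathsf T},\qquad\lambda\to\infty.
$$

Let $R$ be its correlation matrix and $f$ its copula density. For $C\subseteq V$, the principal minor $\det\Omega_C$ has exact order $\lambda^{\operatorname{rk}C}$, where $\operatorname{rk}C$ is the rank of the vectors $\nu_s$ restricted to $C$.

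Let $t=(ij|D)\in\mathcal K$ and $C=V\setminus B_t$. By Lemma 3(iii), $\operatorname{rk}C=m-2$. By (i), adding $i$ or $j$ to $C$ raises the rank. By (ii), the rank never exceeds $m-1$. Jacobi's identity for complementary minors now gives

$$
1-\rho_t^2=\frac{\det\Omega_C\,\det\Omega_{C\cup i\cup j}}{\det\Omega_{C\cup i}\,\det\Omega_{C\cup j}}=O(\lambda^{-1}).
$$

All variances are at most 1, so $\det R\ge1/\det\Omega\ge c\lambda^{-(m-1)}$ for some $c>0$. Since $\prod_{t\in\mathcal S}(1-\rho_t^2)=O(\lambda^{-m})$, the determinant ratio tends to infinity. We also have

$$
I(f)\le\tfrac12(m-1)\ln\lambda+O(1).
$$

The conditional rank correlations of $f$ are the constants $r_t=(6/\pi)\arcsin(\rho_t/2)$. Hence $1-|r_t|=O(\lambda^{-1})$ for $t\in\mathcal K$.

It remains to bound $\kappa$ from below. If $(U_1,U_2)$ has a copula density with rank correlation $r\ge0$, then $E(U_2-U_1)^2=(1-r)/6$. The differential entropy of the pair equals that of $(U_1,U_2-U_1)$, and so is at most that of $U_2-U_1$. The latter is at most the entropy of a normal variable with the same variance. Reflecting one variable when $r<0$, we obtain

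$$
\kappa(r)\ge-\tfrac12\ln\frac{\pi e(1-|r|)}{3}.
$$

Since $\kappa\ge0$, it follows that $\sum_{t\in\mathcal S}\kappa(r_t)-I(f)\ge\frac12\ln\lambda-O(1)$. Thus both (f) and (g) fail, by unbounded amounts. □
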